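# The Price of Settling on a Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm that identifies a stochastic source is *resolute* if it changes its hypothesis finitely often in expectation. We ask how many more of the first $n$ bits such an algorithm must mispredict than an unrestricted predictor, when one bound has to hold for every source in a countable class. For the worst class the threshold is $\sqrt{2n\ln n}$. We construct a class on which the Bayes predictor is exactly optimal and no resolute algorithm achieves a smaller leading constant. A randomized algorithm achieves any larger constant on every class. Above the threshold we determine the worst-case trade-off, up to constants, between extra mispredictions and changes of hypothesis. For example, if $n^{2/3}$ extra mispredictions are allowed, then $\Theta(s^3)$ expected changes are necessary and sufficient for sources with an $s$-bit index. If only almost sure convergence is required, the threshold drops to $\sqrt{2n\ln\ln n}$.

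## 1 Introduction

An observer watching a single run of a stochastic process may want to predict it, and may also want to settle on a model of it. We study how much the second aim interferes with the first.

Evans, Rajagopalan and Vazirani [3] showed that the two aims are compatible. Suppose that a binary sequence comes from an unknown member $M^*$ of a countable class, and let $|M^*|$ be the length of its index. Their Stubborn algorithm always predicts according to a hypothesis from the class. In expectation it changes hypothesis $2^{O(|M^*|)}$ times, and it makes $2^{O(|M^*|)}n^{2/3}$ more mispredictions than $M^*$ itself. The Bayes predictor, which commits to no hypothesis, has excess $O(\sqrt{n|M^*|})$ [3, 8]. They read this difference as a price paid for inference, and asked whether their two bounds could be improved.

The difference between two upper bounds does not establish such a price. Indeed, the bounds of Poland and Hutter [12] give an excess of $2^{O(|M^*|)}\sqrt n$ for prediction by the most probable hypothesis, although that hypothesis need not converge. All these bounds also grow with the index. They therefore say nothing about the worst case over an infinite class, even one as simple as the coins of rational bias. We instead compare an identification algorithm directly with a predictor for the same class, and ask for a bound on the difference that holds for all sources at once.

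Several neighboring questions have been studied. For deterministic sequences, randomized strategies identify the $i$th member of a class with about $\ln i$ changes [6]. In prediction with expert advice one can limit the number of switches [1, 7], but the bounds grow with $n$. One can also stay close to a designated baseline [4, 16], with no requirement of convergence. Closest to our question is the conflict between consistent model selection and minimax estimation [17]. For nested parametric models, strong consistency costs a factor $\log\log n$ in squared risk [15], a phenomenon that goes back to Farrell [5]. We find the same iterated logarithm for almost sure convergence. Resoluteness turns out to cost strictly more.

## 2 The Problem and Results

We are given a countable class of sources and a predictor $U$, such as the Bayes predictor of the class. An identification algorithm has *price* $b$ if, for every source in the class and every $n$, its expected number of mispredictions in $n$ steps exceeds that of $U$ by at most $b(n)$. How often must an algorithm of price $b$ change its hypothesis?

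The table gives the answer for randomized algorithms and the worst class and predictor. Here $s$ bounds the length of the index of the source, and $\epsilon>0$ is arbitrary.

| Price $b(n)$ | Changes of hypothesis |
|---|---|
| $\alpha\sqrt{2n\ln\ln n}$, $\alpha<1$ | infinitely many with positive probability |
| $\alpha\sqrt{2n\ln\ln n}$, $\alpha>1$ | finite almost surely, infinite in expectation |
| $\alpha\sqrt{2n\ln n}$, $0<\alpha<1$ | $n^{1-\alpha^2\pm\epsilon}$ expected in the first $n$ steps |
| $\alpha\sqrt{2n\ln n}$, $\alpha>1$ | $2^{\Theta(s)}$ expected in total |
| $n^\beta$, $\frac12<\beta<1$ | $\Theta(s^{1/(2\beta-1)})$ expected in total |

This shows how far the theorem of [3] can be pushed once the dependence on the source is taken out of the price. With the exponent $2/3$, the exponential number of changes can be reduced to a cubic number, and no further. At the least order of price that resoluteness permits, exponentially many changes are unavoidable. The lower bounds use the fact that $b$ is the same for all sources. They do not apply to guarantees whose constants may depend on $M^*$.

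We first construct the two classes behind the lower bounds. On both, it is optimal always to predict 0, but no single hypothesis does so. We then describe the Probation algorithm, which gives the trade-off up to constants, and the Deputy algorithm, which supplies the leading constant. Almost sure convergence is treated last.

## 3 Model

A *source* $M$ assigns to every finite binary string $x$ a probability $M[0|x]$ that the next bit is 0. It predicts 0 if $M[0|x]>1/2$ and 1 otherwise, as in [3]. A class is a list $\mathcal M=\{M_1,M_2,\dots\}$, and the *size* of $M_i$ is $|M_i|=\log_2(2i)$.

Before each step, an *identification algorithm* names a member of $\mathcal M$ and predicts as that member does. It may use coins that are independent of the source. We place no limits on computation. Let $S_n$ be the number of changes of hypothesis in the first $n$ steps, and $S_\infty$ the total. The algorithm is *resolute* if $E S_\infty<\infty$ for every source in the class.

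A *predictor* is a map $U:\{0,1\}^*\to\{0,1\}$. We assume that after every $x$ some member of $\mathcal M$ predicts $U(x)$. This loses nothing, since following a unanimous class cannot increase the expected number of mispredictions on any member. To *copy* $U$ is to name the first member that agrees with $U$ at the current step.

Let
$$\Delta_t(M)=\mathbf 1[M\text{ mispredicts bit }t]-\mathbf 1[U\text{ mispredicts bit }t].$$
The *excess* of an algorithm is the sum of $\Delta_t$ over the hypotheses that it names. Thus price $b$ means that the expected excess after $n$ steps is at most $b(n)$ on every member. The lower bounds need this only for $n\ge n_0$, with $n_0$ independent of the source.

**Theorem 1**

*A. There is a countable class, containing the fair coin, on every member of which the predictor $U\equiv0$ is optimal, and which has the following property. For $0<\alpha<1$, every randomized algorithm of price $\alpha\sqrt{2n\ln n}$ has $ES_n\ge n^{1-\alpha^2-o(1)}$ on the fair coin.*

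*B. For every countable class, every predictor and all $\alpha,\epsilon>0$, some randomized algorithm of price $\alpha\sqrt{2n\ln n}$ has $ES_n\le 2^{O(|M^*|)}+O(n^{1-\alpha^2+\epsilon})$ on every member $M^*$. The constants depend only on $\alpha$ and $\epsilon$. In particular, for $\alpha>1$ there is a resolute algorithm of this price.*

**Theorem 2** *Let $g\ge0$ be nondecreasing with $g(n)=o(n)$. Suppose that, for some $\alpha>1$, we have $g(n)\ge\alpha^2\ln n$ for all large $n$. Put $h(y)=\max\{n:g(n)\le y\}$, or $0$ if there is no such $n$.*

*A. There is a countable class, independent of $g$, on every member of which $U\equiv0$ is optimal, and which has the following property. For every randomized algorithm of price $\sqrt{2ng(n)}$ and every large $s$, some member of size at most $s$ forces $ES_\infty\ge h(cs)/8$. Here $c>0$ is an absolute constant.*

*B. For every countable class and every predictor, some randomized algorithm of price $\sqrt{2ng(n)}$ has $ES_\infty\le C\,h(C|M^*|)$ on every member $M^*$, where $C$ depends only on $g$. If $\alpha$ exceeds a certain absolute constant, the algorithm can be taken to be deterministic.*

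**Theorem 3** *Let $b(n)=\alpha\sqrt{2n\ln\ln n}$ for $n\ge3$, and $b(1)=b(2)=0$.*

*A. If $0<\alpha<1$, then on the class of Theorem 1A every randomized algorithm of price $b$ has $S_\infty=\infty$ with positive probability on the fair coin.*

*B. If $\alpha>1$, then for every countable class and every predictor, some deterministic algorithm of price $b$ has $S_\infty<\infty$ almost surely on every member.*

The upper bounds use just one property of the true source. Say that $M$ *fits* a source if, after every prefix, the prediction of $M$ is right with probability at least $1/2$. Every source fits itself. If $M$ fits the source, then for $\lambda\ge0$,
$$E\big[e^{\lambda\Delta_t(M)}\mid\text{past}\big]\le\cosh\lambda\le e^{\lambda^2/2}.\tag{1}$$
The maximal inequality for supermartingales then gives, for $a>0$ and starting from any stopping time,
$$P\Big(\textstyle\sum\Delta_t(M)\text{ reaches }a\text{ within }\ell\text{ steps}\ \Big|\ \text{past}\Big)\le e^{-a^2/(2\ell)}.\tag{2}$$

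## 4 The Planted class

In this section we prove Theorem 1A. For a finite set $T$ of steps, let $M_T$ output 0 at the steps in $T$ and independent fair bits elsewhere. It predicts 0 exactly on $T$. Call $T$ *sparse* if any three elements $t_1<t_2<t_3$ satisfy $t_3-t_1\ge\ln t_3$. The Planted class consists of the $M_T$ with $T$ sparse.

The predictor $U\equiv0$ is optimal on every member. It is also the Bayes predictor for every positive prior, because $M_{\{t\}}$ has positive posterior probability at step $t$.

Let $P_\delta$ be the law of independent bits that equal 0 with probability $(1+\delta)/2$, taken together with the coins of the algorithm. Thus $P_0$ corresponds to the fair coin $M_\emptyset$. Let $V_n$ count the predictions of 0 in the first $n$ steps. Biased coins are not in the class, but an algorithm of low price must respond to them.

**Lemma 4** *Suppose that an algorithm has price $b(n)=n^{1/2+o(1)}$ on the Planted class. Fix $0<\epsilon<1$ and put $\delta=\delta_n=(1+\epsilon)b(n)/n$. Then for all large $n$,*
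$$P_\delta(V_n\ge\epsilon n/4)\ge\epsilon/4 .$$

**Proof:** Put each step $t\le n$ into $T$ independently with probability $\delta$, and run the algorithm on the output of $M_T$, whether or not $T$ is sparse. The first $n$ bits then have law $P_\delta$.

Given $T$, the expected excess is the expected number of steps of $T$ at which the algorithm predicts 1. The event $t\in T$ is independent of the prediction at step $t$. So the expected excess, averaged over $T$, is $\delta(n-E_\delta V_n)$.

Sparse sets contribute at most $b(n)$ to this average. The probability that $T$ is not sparse is at most $n(\ln n)^2\delta^3=o(1)$. Since $E|T|^2=O(\delta^2n^2)$, Cauchy–Schwarz shows that the other sets contribute $o(\delta n)$. Hence, for large $n$,
$$E_\delta V_n\ge\Big(\frac{\epsilon}{1+\epsilon}-o(1)\Big)n\ge\frac{\epsilon n}2 .$$
The lemma follows because $V_n\le n$. ■

We transfer this to the fair coin by a standard change of measure. Suppose that $\delta\to0$ and $\delta^2n\to\infty$. Under $P_\delta$, the logarithm of the likelihood ratio $P_\delta/P_0$ on $n$ bits has mean $(1+o(1))\delta^2n/2$ and variance $O(\delta^2n)$. By Chebyshev's inequality it is at most $(1+\epsilon)\delta^2n/2$ with probability $1-o(1)$. So for fixed $p>0$, large $n$, and any event $\mathcal E$ determined by the coins and the first $n$ bits,
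$$P_\delta(\mathcal E)\ge p\quad\Longrightarrow\quad P_0(\mathcal E)\ge\frac p2\,e^{-(1+\epsilon)\delta^2n/2}.\tag{3}$$

**Proof (Theorem 1A):** Let $w=\lfloor(\ln n)/2\rfloor$. Cut the steps in $(\sqrt n,n]$ into at most $n/w+1$ intervals of at most $w$ steps each. A sparse set meets each interval at most twice. An interval containing $k$ changes of hypothesis therefore contains at most $2(k+1)$ predictions of 0, and
$$V_n\le\sqrt n+2(n/w+1)+2S_n .$$
By Lemma 4, $P_\delta(S_n\ge\epsilon n/16)\ge\epsilon/4$ for large $n$. Here $\delta^2n/2=(1+\epsilon)^2\alpha^2\ln n$, so (3) gives
$$E_0S_n\ge\frac{\epsilon^2}{128}\,n^{1-(1+\epsilon)^3\alpha^2}.$$
Since $\epsilon$ was arbitrary, the theorem follows. ■

The example does not depend on how ties are broken. For small $\zeta>0$, replace each fair bit at step $t$ by a bit that is 1 with probability $(1+\zeta2^{-t-1})/2$. There are now no ties, and every hypothesis predicts as before. The predictor $U\equiv0$ is within $\zeta$ of optimal, and all probabilities change by a factor between $e^{-\zeta}$ and $e^\zeta$. An algorithm of price $b$ on the new class thus has price $e^\zeta(b+\zeta)$ on the old one. The lower bound survives with $e^\zeta\alpha$ in place of $\alpha$.

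## 5 The Parity class

We now prove Theorem 2A, using the hypercube method of Assouad [2]. The Parity class has one source for each triple $(d,\ell,v)$ with $d\ge1$, $1\le\ell\le2^d$ and $v\in\{0,1\}^d$.

The bits of this source are independent. Its first $2d\ell$ steps form $d$ segments of length $2\ell$. In segment $j$, the bits at steps congruent to $v_j$ modulo 2 equal 0 with probability $(1+\delta)/2$, where $\delta=1/(4\sqrt\ell)$. All other bits are fair.

List the sources in order of $d$. Those with parameter $d$ then have index below $2\cdot4^d$ and size at most $2d+2$. Again $U\equiv0$ is optimal, and it is the Bayes predictor for every positive prior. No member predicts 0 at both steps of a pair $(2t-1,2t)$.

**Proof (Theorem 2A):** Put
$$d=\lfloor s/2\rfloor-1,\qquad \ell=\Big\lfloor\frac{h(d/4096)}{2d}\Big\rfloor,\qquad n=2d\ell .$$
The assumptions on $g$ give $h(y)/y\to\infty$, and $h(y)\le e^y$ for large $y$. So for large $s$ we have $1\le\ell\le2^d$, $n\ge h(d/4096)/2$ and $g(n)\le d/4096$. In particular, the price at time $n$ is $b(n)\le d\sqrt\ell/32$.

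Let $X_{j,a}$ count the steps of parity $a$ in segment $j$ at which the algorithm predicts 1. Let $K_j$ count the pairs in segment $j$ within which it changes hypothesis. Each of the $\ell$ pairs contains a prediction of 1 or a change, so
$$X_{j,0}+X_{j,1}+K_j\ge\ell .$$
The expected excess on the source $(d,\ell,v)$ is $\delta\sum_jE_vX_{j,v_j}$.

Let $v'$ be $v$ with coordinate $j$ flipped. The Kullback–Leibler divergence between the two sources is
$$\ell\,\frac\delta2\ln\frac{1+\delta}{1-\delta}\le2\ell\delta^2=\frac18 .$$
By Pinsker's inequality their total variation distance is at most $1/4$. Since $0\le X_{j,a}\le\ell$, it follows that
$$E_vX_{j,v_j}+E_{v'}X_{j,v'_j}+E_vK_j\ge\frac{3\ell}4 .$$
Sum over $j$ and average over $v$. The first two terms together contribute at most $2b(n)/\delta\le d\ell/4$. Hence for some $v$,
$$E_vS_n\ge\frac{d\ell}2=\frac n4\ge\frac{h(d/4096)}8 .$$
This source has size at most $s$, and $d\ge s/3$ for large $s$. ■

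## 6 The Probation algorithm

The Probation algorithm keeps a hypothesis until it falls behind $U$ by a set allowance. It combines the random choice of hypotheses [6] with the halving of weights [10], and falls back on the baseline when its budget is spent, as in [16]. The allowances shrink as hypotheses fail. This lets one algorithm serve sources of all sizes at a single price.

The parameter is a nondecreasing function $g\ge0$ with $g(n)=o(n)$ and $g(n)=\Omega(\ln n)$. Define $h$ from $g$ as in Theorem 2. For $m\ge0$, *block* $m$ consists of the steps $2^m,\dots,2^{m+1}-1$. Its *quota* and *allowances* are
$$q_m=\min\Big\{2^m,\Big\lfloor\frac{g(2^m)}{400^2}\Big\rfloor\Big\},\qquad a_{m,r}=20\cdot2^{m/2}q_m^{1/4}r^{-3/4}\quad(1\le r\le q_m).$$

Each $M_j$ has a weight, initially $1/(j(j+1))$. The algorithm draws an *incumbent* with probability proportional to weight, and proceeds as follows.

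- Block $m$ is divided, as it unfolds, into at most $q_m$ *shifts*, during which the incumbent is the hypothesis. A source *overruns* in the $r$th shift when the sum of its $\Delta_t$ from the start of that shift reaches $a_{m,r}$. The shift ends when the incumbent overruns or the block ends.
- An incumbent that overruns is *dismissed*, which ends its *term*. Every source that overran in some shift of that term has its weight halved once. A new incumbent is then drawn in proportion to the new weights.
- An incumbent that has not been dismissed by the end of a block continues into the first shift of the next block.
- After $q_m$ dismissals in block $m$, the remaining steps of the block are *spare*. If $q_m=0$, all its steps are spare. On spare steps the algorithm copies $U$.

### 6.1 Reliability

**Lemma 5** *For every sequence and all coins, the excess on the non-spare steps up to time $n$ is at most $\sqrt{ng(n)}$.*

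**Proof:** A shift, or an initial part of one, contributes at most $a_{m,r}+1$. Since $\sum_{r\le q}r^{-3/4}\le4q^{1/4}$ and $q_m\le2^m$, block $m$ contributes at most $81\sqrt{2^mq_m}$. Summing over $2^m\le n$ gives at most
$$\frac{81}{400\,(1-2^{-1/2})}\sqrt{ng(n)}\le\sqrt{ng(n)}.\qquad■$$

### 6.2 Resoluteness

Let $N$ be the number of dismissals over the entire infinite run.

**Lemma 6** *If $M_i$ fits the source, then $Ee^{N/20}\le C_0i^2$, where $C_0$ depends only on $g$.*

**Proof:** Let $H_k$ be the number of terms, among the first $k$, in which $M_i$ overruns. We bound $P(N\ge k,\ H_k\le k/5)$ using the coins, and $P(H_k>k/5)$ using the source.

*The coins.* Fix the sequence, and condition on the draws before a given term. This determines the shifts that the term would occupy if it never ended. Let $\tau_j\le\infty$ be the first time at which $M_j$ would overrun in those shifts.

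If $M_J$ is drawn and $\tau_J<\infty$, then exactly the sources with $\tau_j\le\tau_J$ are halved. Two independent draws $J,J'$ satisfy $P(\tau_{J'}\le\tau_J)\ge1/2$. So the sources with $\tau_j\le\tau_J$ carry at least half the weight on average. Writing $W_k$ for the total weight after $k$ dismissals, we obtain by induction
$$E\big[W_k\mathbf 1[N\ge k]\big]\le(3/4)^k .$$
If $N\ge k$ and $H_k\le k/5$, then $W_k\ge2^{-k/5}/(i(i+1))$. Since $\frac34\cdot2^{1/5}<\frac78$, Markov's inequality gives
$$P(N\ge k,\ H_k\le k/5)\le i(i+1)(7/8)^k .$$

*The source, in first shifts.* Now fix the coins. Let $R$ count the blocks in whose first shift $M_i$ overruns. By (2), the conditional probability of this in block $m$ is at most $e^{-200\sqrt{q_m}}$. These bounds are summable, because $q_m=\Omega(m)$. Hence
$$Ee^R\le\prod_m\big(1+2e^{-200\sqrt{q_m}}\big)=O(1),$$
and $P(R\ge k/10)=O(e^{-k/10})$.

*The source, in later shifts.* Call a shift *late* if $r\ge2$. A late shift follows a dismissal, so it is the opening shift of a term. Suppose that term $j$ opens with a late shift of allowance $a$. Let $\xi_j$ indicate that $M_i$ overruns in that shift, and let $y_j$ be the length of the shift divided by $a^2$. If there is no such shift, put $\xi_j=y_j=0$.

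Apply (1) with $\lambda=20/a$, stopping when $M_i$ overruns or the shift ends. This shows that $\xi_je^{20-200y_j}$ has expectation at most 1, conditional on the history before term $j$. So $e^{20\xi_j-200y_j}$ has conditional expectation at most 2, and
$$E\exp\Big(20\sum_{j\le k}\xi_j-200\sum_{j\le k}y_j\Big)\le2^k .$$

Suppose that the late shifts of block $m$ belonging to the first $k$ terms are those numbered $2,\dots,r$. Their total length is at most $2^m$. Their allowances are at least $a_{m,r}$, and $a_{m,r}^2\ge400\cdot2^m/r$ because $r\le q_m$. These $r-1$ shifts therefore contribute at most $r/400\le(r-1)/200$ to $\sum y_j$.

Summing over blocks gives $200\sum_{j\le k}y_j\le k$, and so
$$P\Big(\sum_{j\le k}\xi_j\ge k/10\Big)\le(2e)^ke^{-2k}=(2/e)^k .$$

Finally, $H_k\le R+\sum_{j\le k}\xi_j$. The three estimates give $P(N\ge k)=O(i^2e^{-k/10})$, which implies the lemma. ■

From here on we use only the weaker bound
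$$Ee^{N/20}\le2C_0i^4.\tag{4}$$
By Jensen's inequality it gives $EN=O(|M_i|)$.

Let $p_m$ be the probability that block $m$ has a spare step. This event requires $N\ge q_m$. With $\kappa=1/(80\cdot400^2)$, we have $q_m/20\ge2\kappa g(2^m)$ for large $m$. So for every sufficiently large constant $C_1$, depending only on $g$, (4) gives
$$p_m\le e^{-\kappa g(2^m)}\quad\text{whenever }g(2^m)>C_1|M_i|.\tag{5}$$
Call the remaining blocks *early*. Their total length is at most $2h(C_1|M_i|)$. Since $h(y)/y\to\infty$, we may also assume that $|M_i|\le h(C_1|M_i|)$.

**Proof (Theorem 2B, for $\alpha^2\ge2/\kappa$):** Lemma 5 bounds the price. Every change of hypothesis follows a dismissal or is adjacent to a spare step. By (5), $p_m\le4^{-m}$ outside the early blocks. Hence, on $M_i$,
$$ES_\infty\le EN+2\sum_m2^mp_m=O\big(h(C_1|M_i|)\big).$$

To remove the coins $\omega$, consider $\sum_ii^{-4}E_{M_i}[e^{N/20}\mid\omega]$. By Lemma 6 its mean is at most $2C_0$. Fix an $\omega$ for which it is at most $2C_0$. The resulting deterministic algorithm satisfies (4) on every member, and Lemma 5 holds for all coins. The same calculation therefore applies. ■

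## 7 The Deputy algorithm

To reach the threshold itself, we give Probation a small fraction of the price and spend the rest on its spare steps. On these steps the hypothesis will usually be a *deputy*. Deputies are chosen by the shrinking dartboard rule of [7], applied to the alarms of cumulative sum counters [11].

Fix $\gamma>0$ and $0<\eta<1/10$. Let $b_1(t)=\gamma\sqrt{2t\ln t}$ from some fixed time onward, and $b_1(t)=0$ before it. Choose an integer $\nu$ with $2^{-\nu/2}\le\eta$, and put
$$\theta_m=\Big\lceil\frac{2^{\nu/2+1}}{\eta\gamma}\sqrt{\frac{2^m}{m+1}}\ \Big\rceil .$$

The algorithm keeps an account $\Gamma$, which starts at 0 and is never reset. At the first spare step of each block $m$, it gives every $M_j$ a counter $Y_j=0$ and a fresh weight $v_j=1/(j(j+1))$. It then draws a deputy in proportion to these weights, using coins independent of those of Probation.

At a spare step $t$ of block $m$, if $\Gamma+3\theta_m>b_1(t)$, the algorithm copies $U$ and updates nothing. Otherwise the step is *played*: the deputy is the hypothesis, and the following updates are made.

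- Each $Y_j$ becomes $\max\{Y_j+\Delta_t(M_j),0\}$. If it reaches $\theta_m$, then $M_j$ receives a *strike* and $Y_j$ returns to 0.
- Let $u_t$ be the fraction of the weight carried by the sources just struck. Their weights are multiplied by $1-\eta$.
- If the deputy was struck, then with probability $\eta$ a deputy is drawn afresh from the new weights.
- The account grows by $(1+\eta)\theta_mu_t$, and by a further $\theta_m$ if this is the first played step of the block.

A played step adds at most $3\theta_m$ to the account, so $\Gamma\le b_1(t)$ after every step $t$. The counters, the weights, the account and the set of played steps do not depend on which deputies are drawn.

### 7.1 Reliability

**Lemma 7** *Fix the sequence and the coins of Probation. The expected excess on played steps up to time $n$ is at most $b_1(n)$. The expected number of deputies drawn in block $m$ is $O(m+1)$.*

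**Proof:** The deputy is always distributed in proportion to the weights. To see this, let $\pi$ and $\pi'$ be the normalized weights before and after a played step. Then $M_j$ is the deputy and is retained with probability $(1-\eta u_t)\pi'_j$, and it is drawn afresh with probability $\eta u_t\pi'_j$.

It follows that at a played step the deputy is struck with probability $u_t$, and a new draw occurs with probability $\eta u_t$.

The quantity $Y_j+\theta_m\cdot(\text{strikes against }M_j)$ changes by at least $\Delta_t(M_j)$ at each played step. So a deputy that receives $k$ strikes between draws has excess at most $\theta_m(k+1)$ in that period. The expected excess on any nonempty initial part of the played steps of block $m$ is thus at most $\theta_m(1+(1+\eta)\sum u_t)$. This is exactly the amount added to $\Gamma$, which proves the first claim.

The expected number of draws in block $m$ is at most $1+\eta\sum u_t\le1+b_1(2^{m+1})/\theta_m=O(m+1)$. ■

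### 7.2 Resoluteness

**Lemma 8** *There is a constant $C_2$, depending only on $b_1$ and $\eta$, with the following property. If $M_i$ fits the source and $t\ge2^{C_2|M_i|}$, then the algorithm copies $U$ at step $t$ with probability at most $t^{-\gamma^2(1-10\eta)}$.*

**Proof:** Fix the coins of Probation, and let $t$ lie in block $m$. For $C_2$ large we have $m>\nu$ and $b_1(t)=\gamma\sqrt{2t\ln t}$.

We first show that copying requires many strikes against $M_i$. Suppose that $M_i$ receives $k$ strikes in an initial part of some block. Comparing its weight with the total weight gives
$$\frac{(1-\eta)^k}{i(i+1)}\le\exp\Big(-\eta\sum u\Big),\qquad\text{so}\qquad\sum u\le(1+\eta)k+\frac{2|M_i|}\eta ,$$
where the sums run over the played steps of that part.

Let $k_l$ be the number of strikes against $M_i$ in block $l$ before step $t$, and put $X=\sum_{l=m-\nu}^m\theta_lk_l$. At the start of block $m-\nu$, the account was at most $b_1(2^{m-\nu})\le\eta b_1(t)$. So just before step $t$,
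$$\Gamma+3\theta_m\le\eta b_1(t)+(1+\eta)^2X+O\big(|M_i|\sqrt{t/\ln t}\,\big).$$
For $C_2$ large, the last term is at most $\eta b_1(t)$. Copying at step $t$ therefore implies
$$X\ge\frac{1-2\eta}{(1+\eta)^2}\,b_1(t).\tag{6}$$

Next we bound the tail of $X$. Put $\lambda=b_1(t)/t$ and
$$\psi(y)=\frac{\cosh(\lambda(y+\frac12))}{\cosh(\lambda/2)} .$$
Then $\psi(-1)=\psi(0)=1$, and for $y\ge0$,
$$\psi(y+1)\ge\psi(y-1),\qquad\psi(y+1)+\psi(y-1)=2\psi(y)\cosh\lambda,\qquad\psi(y)\ge\cosh\lambda y .$$

Starting from block $m-\nu$, consider $\psi(Y_i)$ multiplied by one factor $\psi(\theta_l)$ for each strike so far against $M_i$ in each block $l$. Take $Y_i=0$ at the start of every block, which can only decrease this product. A reset after a strike leaves the product unchanged.

At a played step where $M_i$ and $U$ disagree, the counter moves up with probability at most $1/2$. At all other steps it does not move. So the conditional expectation of the product grows by a factor of at most $\cosh\lambda$ per step, and
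$$E\prod_{l=m-\nu}^m\psi(\theta_l)^{k_l}\le e^{\lambda^2t/2}.$$

We have $\lambda^2\ge\gamma^2m\ln2/2^m$. The choice of $\theta_l$ then gives $\lambda\theta_l\ge1/\eta$ for $m-\nu\le l\le m$. Hence $\psi(\theta_l)\ge e^{\lambda\theta_l}/2\ge e^{(1-\eta)\lambda\theta_l}$, and
$$Ee^{(1-\eta)\lambda X}\le e^{\lambda^2t/2}=t^{\gamma^2}.$$
Now $\lambda b_1(t)=2\gamma^2\ln t$, and $(1-\eta)(1-2\eta)(1+\eta)^{-2}\ge1-5\eta$. By Markov's inequality, (6) has probability at most $t^{\gamma^2-2\gamma^2(1-5\eta)}$, as claimed. ■

**Proof (Theorems 1B and 2B):** For Theorem 1B put $g(n)=\alpha^2\ln n$. In both theorems, let $b(n)=\sqrt{2ng(n)}$ and take $0<\gamma<\alpha$.

Run Probation with parameter $(1-\gamma/\alpha)^2g$. Run Deputy on its spare steps, with $b_1$ starting late enough that $b_1\le(\gamma/\alpha)b$ everywhere. By Lemmas 5 and 7, the expected excess is at most $b(n)$ on every sequence. Rescaling $g$ changes only the constants in (5).

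Each change of hypothesis comes from a dismissal, the draw of a deputy, the end of a block with spare steps, or an adjacent copying step. Therefore, on $M_i$,
$$ES_n\le EN+O\Big(\sum_m(m+1)p_m\Big)+2\sum_{t\le n}P(\text{copy at }t).$$
Outside the early blocks, (5) makes $p_m$ exponentially small in $m$. So the first two terms are $O(h(C_1|M_i|))$. It remains to bound the third. Put $\sigma=\gamma^2(1-10\eta)$.

For Theorem 1B, choose $\gamma$ and $\eta$ so that $\sigma>\alpha^2-\epsilon$. By Lemma 8, the last sum is at most
$$2^{C_2|M_i|}+\sum_{t\le n}t^{-\sigma}=2^{C_2|M_i|}+O(1+n^{1-\alpha^2+\epsilon}).$$
Since $h(y)\le e^{y/\alpha^2}$, the theorem follows.

For Theorem 2B, choose them so that $\sigma>1$. The steps $t\ge2^{C_2|M_i|}$ then contribute $O(1)$. Enlarge $C_1$ until (5) gives $p_m\le2^{-C_2|M_i|}$ outside the early blocks. Copying occurs only on spare steps, so the steps $t<2^{C_2|M_i|}$ outside the early blocks contribute at most 1. The early blocks contribute at most their total length, which is $O(h(C_1|M_i|))$. ■

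## 8 Almost sure convergence

A simple random walk almost surely exceeds $(1+\epsilon)\sqrt{2n\ln\ln n}$ only finitely often, but the number of such times has infinite mean [14]. The gap between Theorems 1 and 3 has the same origin. The lower bound below combines Lemma 4 with an argument in the manner of Farrell [5].

**Proof (Theorem 3A):** Choose $0<\epsilon<1$ with $\beta=(1+\epsilon)^3\alpha^2<1$. Suppose that the algorithm converges almost surely on the fair coin. Every hypothesis predicts 0 only finitely often, so almost surely the algorithm does too. We can thus fix $t_0$ so that the first time $\tau>t_0$ at which it predicts 0 satisfies
$$P_0(\tau<\infty)\le\frac{\epsilon^2}{64e}.$$

Let $\delta=\delta_n$ be as in Lemma 4. For large $n$, that lemma gives $P_\delta(\tau\le n)\ge\epsilon/4$. The likelihood ratio on the first $\lfloor\delta^{-2}\rfloor$ bits has second moment at most $(1+\delta^2)^{1/\delta^2}\le e$ under $P_0$. By Cauchy–Schwarz, $P_\delta(\tau\le\delta^{-2})\le\epsilon/8$. Now (3) yields
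$$P_0(\delta_n^{-2}<\tau\le n)\ge\frac{\epsilon}{16}(\ln n)^{-\beta}.$$

Take $n=k!$. Since $\delta_n^{-2}=\Theta(n/\ln\ln n)$, these events are disjoint for large $k$. But $\sum_k(k\ln k)^{-\beta}$ diverges, a contradiction. ■

**Proof (Theorem 3B):** Try the members of the class in an order in which each occurs infinitely often. Fix $1<\rho<\alpha^2$.

Suppose that a trial begins when the excess is $z$. Choose a later time $t_0$ so large that $b(\rho^k)>z+1$ whenever $\rho^{k+1}>t_0$, and
$$\sum_{k:\ \rho^{k+1}>t_0}\exp\Big(-\frac{(b(\rho^k)-z-1)^2}{2\rho^{k+1}}\Big)\le\frac12 .$$
This is possible because the terms are $k^{-\alpha^2/\rho+o(1)}$. Copy $U$ until just before step $t_0$. From then on, name the member on trial at each step $t$, as long as the excess before that step is at most $b(t)-1$. When this condition fails, begin the next trial.

The excess never exceeds $b$. Apply (2) to each range $\rho^k\le t<\rho^{k+1}$. This shows that each trial of the true source lasts forever with conditional probability at least $1/2$. So almost surely some trial lasts forever. ■

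## 9 Open questions and other work

Lemma 5 holds on every sequence, and Lemma 6 needs only a member that fits the source. Probation therefore applies to some uncountable families. One is the family of finite state Markov sources with real probabilities studied by Rudich [13], in which each output bit determines the next state. It was noted in [3] that explicit misprediction bounds for the working hypotheses of his algorithm were lacking.

List the finite state sources with probabilities in $\{1/3,2/3\}$ by number of states. Every source with $k\ge2$ states and real probabilities is fitted by one of size $O(k\log k)$. Let $U$ be the predictor of [9], whose expected number of mispredictions on any sequence exceeds that of $M_i$ by $O(|M_i|\sqrt n)$. Condition on its coins, and run Probation at price $n^\beta$, where $\frac12<\beta<1$. On every $k$-state source, the expected number of changes is $O((k\log k)^{1/(2\beta-1)})$. The expected number of mispredictions beyond the optimum is at most $n^\beta+O(k\log k\,\sqrt n)$. This procedure settles on a finite state prediction rule. It does not recover the probabilities or the minimal structure.

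We have not decided the boundary case $\alpha=1$ of Theorem 1, where an integral test may hold. For deterministic algorithms we know that the price of resoluteness has order $\sqrt{n\ln n}$, but not whether the constant is still $\sqrt2$. Finally, the deterministic algorithm of Theorem 2B comes from fixing the coins, and need not be computable. What is the trade-off for computable deterministic algorithms?
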